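# Identification of Polynomial and Periodic Nonlinear Systems without Stability: Optimal Rates and a Growth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies single-trajectory identification of linearly parameterized nonlinear systems that need not be stable. The features are polynomials in the state whose coefficients are real-analytic in the state and input and periodic in the state. The disturbances are sub-Gaussian with an absolutely continuous component, and the inputs are bounded and randomly perturbed.

We show that a convex variant of least-squares estimation (LSE) is strongly consistent on trajectories of subexponential growth. Suppose the state grows at most like $t^a$ and the degrees of the polynomials range over an interval of length $k$. Then ordinary LSE has error $\tilde O(T^{-1/(2(1+2a)^k)})$. Under a tight disturbance bound, set-membership estimation (SME) has diameter $\tilde O(T^{-1/(1+a)^k})$.

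Both exponents are optimal in the worst case over such features, with the known part of the dynamics arbitrary. For $k\ge2$ and $a>1/2$, they are already optimal for autonomous polynomial systems with sufficiently many states. Subexponential growth is also the threshold for consistency. At any exponential rate there is a model, with a known delay term, that no estimator identifies at every parameter.

## 1 Introduction

A linear system can be learned from one noisy trajectory even if that trajectory is not stable. When the state grows polynomially, LSE keeps its $T^{-1/2}$ rate up to logarithmic factors [3, 4].

Much less is known for linearly parameterized nonlinear systems
$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t .$$
Random inputs can fail for non-smooth features [5]. Musavi, Guo, Dullerud and Li [1] showed that they succeed for real-analytic features, with rate $T^{-1/2}$ for LSE and, up to logarithms, $T^{-1}$ for SME. Their proof keeps the state in a fixed compact set, using bounded noise and local input-to-state stability. Both [1] and its extended version [2] leave the relaxation of these assumptions open.

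The restriction matters because one often needs the model in order to design a stabilizing controller. Even a frictionless pendulum under random torques violates it. We therefore ask: how fast may the state grow before non-active exploration fails, and what does the growth cost?

**Contributions.** We answer both questions for polynomial features with analytic periodic coefficients, under the noise and input assumptions of Section 2. This class contains the pendulum and quadrotor features of [1]. Some restriction beyond analyticity is necessary (Remark 1).

Our upper bounds make no stability assumption and are expressed through the observed size of the state. With $k$ the spread of the polynomial degrees, the results are as follows.

| Growth of the state | Result |
|---|---|
| $O(t^a)$ | LSE has error $\tilde O(T^{-1/(2(1+2a)^k)})$. With a tight noise bound, SME has diameter $\tilde O(T^{-1/(1+a)^k})$. Both are optimal in the worst case. |
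| $O(e^{t^b})$, $0<b<1$ | The worst-case sample complexity is a tower of $k$ exponentials. |
| $e^{o(t)}$ | A variant of LSE is consistent for every $\theta_*$. |
| $e^{O(t)}$ | With Gaussian disturbances and absolutely continuous input noise, LSE is consistent for almost every $\theta_*$. Consistency for every $\theta_*$ can be impossible. |
| Faster | Consistency for almost every $\theta_*$ can be impossible. |

Thus polynomial growth, which is essentially free for linear systems, changes the exponent for nonlinear ones. The reason is that a polynomial such as $\prod_{j=1}^k(1-x^j/r_j)$ equals one at the origin but can be almost invisible along a trajectory that moves away in $k$ stages. We prove that no feature combination can hide more effectively than this one.

We also identify the minimax error under polynomial growth for each individual feature vector in the class, up to logarithmic factors. LSE attains it for Gaussian noise and SME for uniform noise.

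**Related work.** Lai and Wei [6] proved that LSE is consistent when $\log\lambda_{\max}=o(\lambda_{\min})$ for the Gram matrix. The difficulty in our setting is that $\lambda_{\min}$ can grow very slowly. For explosive linear systems, LSE can be inconsistent when a root is repeated [7, 8]. Our example at exponential growth adapts that mechanism so that it defeats every estimator.

Finite-sample results for nonlinear systems include bilinear models [9, 10], generalized linear models [11], and processes satisfying mixing and moment conditions [12]. Liu and Li [13] study the consistency of LSE for non-ergodic nonlinear autoregressions, mainly non-divergent ones. Park and Phillips [14] show that the rate of regression on a random walk depends on the behavior of the features at infinity. We are not aware of earlier matching upper and lower bounds for unstable polynomial systems of general degree.

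We use the small-ball method of [3], the analytic zero-set argument of [1], the covering approach to SME of [15], and Sternby's Bayesian argument [16]. Our local norm is a version of Hörmander's function $\tilde P$ [17, §10.1].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $x^j$ for a coordinate of $x$, and $1\wedge s=\min\{1,s\}$. The notation $\tilde O$ hides logarithmic factors. Positive constants $c,C$ may change between lines. They depend on the features, the noise laws, the input bound and an upper bound on $\|\theta_*\|_F$, and on the growth parameters $G,a$ where these appear. They do not depend on the horizon, the confidence level, the policy or the known term in (1).

## 2 Problem Formulation and Preliminaries

We consider
$$x_{t+1}=b_t+\theta_*\phi(x_t,u_t)+w_t,\qquad x_0=0, \tag{1}$$
with $x_t\in\mathbb R^n$, known features $\phi=(\phi^1,\dots,\phi^d)^\top$, and unknown $\theta_*\in\mathbb R^{n\times d}$. Let $\mathcal F_t=\sigma(x_0,u_0,\dots,x_t,u_t)$. The term $b_t$ is any known measurable function of this history and represents the known part of the dynamics. The model of [1] is the case $b_t=0$.

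Put
$$\phi_t=\phi(x_t,u_t),\qquad y_t=x_{t+1}-b_t,\qquad G_T=\sum_{t=0}^T\phi_t\phi_t^\top,\qquad V_T=I+G_T .$$
LSE, its ridge version and SME are
$$\hat\theta_T\in\arg\min_\theta\sum_{t=0}^T|y_t-\theta\phi_t|^2,\qquad \tilde\theta_T=\Big(\sum_{t=0}^Ty_t\phi_t^\top\Big)V_T^{-1},$$
$$\Theta_T=\{\theta:\|y_t-\theta\phi_t\|_\infty\le w_{\max}\text{ for }0\le t\le T\}.$$

### 2.1 Assumptions

**Assumption 1 (Features).** The features are linearly independent and have the form
$$\phi^i(x,u)=\sum_l P_{il}(x)\chi_l(x,u).$$
The $P_{il}$ are polynomials. The finitely many functions $\chi_l$ are linearly independent, real-analytic in $(x,u)$, and periodic in $x$ with respect to a common full-rank lattice.

**Definition 1 (Spread).** The *spread* $k$ is the least integer with the following property: for each $l$ there is $d_l\ge0$ such that every monomial of $P_{1l},\dots,P_{dl}$ has degree in $[d_l,d_l+k]$.

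Linear features have spread $0$. The monomials in $x$ of degree at most $k$ have spread $k$.

Following [1], a distribution is *semi-continuous* if it is not carried by a Lebesgue-null set. Equivalently, its absolutely continuous part is nonzero.

**Assumption 2 (Disturbances).** The $w_t$ are i.i.d., zero-mean, sub-Gaussian and semi-continuous.

**Assumption 3 (Inputs).** We have $u_t=\pi_t+\eta_t$, where $\pi_t$ is any measurable function of $(x_0,u_0,\dots,x_t)$ with $|\pi_t|\le u_{\max}$. The $\eta_t$ are i.i.d., bounded, semi-continuous and independent of the disturbances. Systems without inputs are also allowed.

In place of a stability assumption, we record how far the state has moved. Let $\|x\|_*$ be the sum of $|x^j|$ over the coordinates that occur in some $P_{il}$. For $t\ge1$ and a confidence level $\delta\in(0,1/2)$, define
$$R_t=3+\max_{s\le t}\|x_s\|_*,\qquad \beta_t=\log(2/\delta)\,\log(tR_t).$$

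**Example 1 (Pendulum).** A frictionless pendulum with angle $\vartheta$ has features $(\sin\vartheta,u)$, with its kinematics placed in $b_t$. Here $k=0$ and $R_t=3$, however fast the pendulum spins. Unknown viscous friction and an unknown constant torque add the angular velocity and the constant $1$ as features, so $k=1$. With bounded noise and a velocity retention factor in $[0,1]$, we then have $R_t=O(t)$.

**Remark 1 (Analyticity alone is not enough).** Consider $x_{t+1}=x_t+\theta_*e^{-|x_t|^2}+w_t$ in $\mathbb R^3$ with standard Gaussian noise. The Kullback–Leibler divergence from $\theta_*=0$ to $\theta_*=\theta$, over the entire infinite trajectory, is
$$\tfrac12|\theta|^2\sum_{t\ge0}(1+4t)^{-3/2}<\infty .$$
Hence no consistent estimator exists, although the state grows at most linearly.

## 3 Main Results

Assumptions 1–3 are in force throughout this section.

### 3.1 Probabilistic Persistent Excitation

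For $v\in\mathbb R^d$, write $v^\top\phi=\sum_lP^v_l\chi_l$. Define
$$N_x(v)=\max_{l,\alpha}|\partial^\alpha P^v_l(x)|,\qquad \nu_R(v)=\min_{\|x\|_*\le R}N_x(v),$$
where $\alpha$ ranges over all multi-indices. For each $x$, $N_x$ is a norm that measures how visible the direction $v$ is near $x$.

**Theorem 1 (Excitation without stability).**

(a) There are $s_\phi,p_\phi\in(0,1)$ such that, for all $t\ge1$ and all $v$,
$$\mathbb P\big(|v^\top\phi_t|\ge s_\phi N_{x_t}(v)\mid\mathcal F_{t-1}\big)\ge p_\phi .$$
If $w_t$ and $\eta_t$ are absolutely continuous, $p_\phi$ can be any number in $(0,1)$, with $s_\phi$ depending on it.

(b) With probability at least $1-\delta$, for all $t\ge1$ and all $|v|\le1$,
$$t\,\nu_{R_t}(v)^2\le C\,(\beta_t+v^\top G_tv).$$

*Proof sketch.* Translating the state preserves the space of polynomials of bounded degree and moves the periodic coefficients within a compact family. After normalization by $N_x$, a compactness argument therefore works on the whole state space. Part (b) follows by covering. See Appendix A. ∎

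The next lemma turns local information into a bound on $|v|$. For a positive sequence $e=(e_t)$, put
$$\mathcal E_T(e)=\min_{1\le\tau_0\le\dots\le\tau_k\le T}\ \max_{0\le j\le k}\ e_{\tau_j}\prod_{i<j}R_{\tau_i},$$
where the $\tau_j$ are integers.

**Lemma 1 (One degree at a time).**

(a) If $\nu_{R_t}(v)\le e_t$ for $1\le t\le T$, then $|v|\le C\mathcal E_T(e)$.

(b) If $e_t\to0$, then $\mathcal E_T(e)\to0$.

(c) Let $\kappa\in\{1,2\}$ and $a\ge0$. If $R_t\le Gt^a$ and $e_t\le(B/t)^{1/\kappa}$ for $1\le t\le T$, then
$$\mathcal E_T(e)\le C\big(B\,T^{-(1+\kappa a)^{-k}}\big)^{1/\kappa}.$$

The highest-degree coefficients are visible everywhere. Once they are known accurately, the next degree can be read from an earlier part of the trajectory, where the state was smaller. Repeating this step gives the chain $\tau_k,\dots,\tau_0$.

### 3.2 Non-asymptotic Bounds for LSE

To use all these time scales, we introduce *multi-horizon LSE*:
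$$\check\theta_T=\arg\min_\theta\ \max_{1\le t\le T}\ \frac{\|(\theta-\tilde\theta_t)V_t^{1/2}\|_F^2}{\log(tR_t)} . \tag{2}$$
This is a convex program. It requires no knowledge of the noise level, the growth rate or $\delta$.

**Theorem 2 (Error of LSE).** With probability at least $1-\delta$, for all $T\ge1$,
$$1\wedge\|\check\theta_T-\theta_*\|_F\le C\,\mathcal E_T\big((\sqrt{\beta_t/t})_t\big),\qquad 1\wedge\|\hat\theta_T-\theta_*\|_F\le C\,\mathcal E_T\big((\sqrt{\beta_T/t})_t\big).$$

The proof is in Appendix B. Lemma 1(b) and (c) give the following consequence.

**Corollary 1.**

(a) For every $\theta_*$, we have $\check\theta_T\to\theta_*$ almost surely on the event $\{\log R_t=o(t)\}$.

(b) On the event of Theorem 2, if $T\ge2$ and $R_t\le Gt^a$ for $1\le t\le T$, then
$$1\wedge\|\hat\theta_T-\theta_*\|_F\le C\sqrt{\frac{\log(2/\delta)\log T}{T^{1/(1+2a)^k}}}.$$

### 3.3 Non-asymptotic Diameter Bounds for SME

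As in [1, 15], SME needs a tight disturbance bound.

**Assumption 4 (Tight bound).** Almost surely $\|w_t\|_\infty\le w_{\max}$. There is $c_w>0$ such that $\mathbb P(\pm w_t^i\ge w_{\max}-\ell)\ge c_w\ell$ for both signs, every $i$ and all $0<\ell\le1$.

**Theorem 3 (Diameter of SME).** Under Assumption 4, with probability at least $1-\delta$, for all $T\ge1$,
$$1\wedge\operatorname{diam}(\Theta_T)\le C\,\mathcal E_T\big((\beta_t/t)_t\big).$$
On this event, if $T\ge2$ and $R_t\le Gt^a$ for $1\le t\le T$, then
$$1\wedge\operatorname{diam}(\Theta_T)\le C\,\frac{\log(2/\delta)\log T}{T^{1/(1+a)^k}}.$$
Moreover, $\operatorname{diam}(\Theta_T)\to0$ almost surely on $\{\log R_t=o(t)\}$.

The proof is in Appendix C. For the frictionless pendulum, Theorems 2 and 3 give the rates of [1], up to logarithms, without a stabilizing controller.

### 3.4 Matching Lower Bounds

An *envelope* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$.

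**Definition 2.** Error $\epsilon$ is *unavoidable* at horizon $T$ under $g$, for a family of systems, if the following holds. For every estimator using the data up to $x_{T+1}$, there is a system in the family for which, with probability at least $1/3$, the Frobenius error is at least $\epsilon$ and $R_t\le g(t)$ for all $1\le t\le T$.

In the lower bounds the noise law is known to the estimator. It is standard Gaussian when $\kappa=2$ and uniform on $[-1,1]^n$ when $\kappa=1$. Define
$$\omega_\kappa(T,g)=\max\Big\{|v|:\ \sum_{t=1}^T\nu_{g(t)}(v)^\kappa\le1\Big\}.$$

**Theorem 4 (Minimax error for given features).** Fix any features satisfying Assumption 1.

(a) Let $\mathrm{err}$ be the error of $\hat\theta_T$ when $\kappa=2$, and the diameter of $\Theta_T$ when $\kappa=1$. On the event of Theorem 2 or Theorem 3, respectively, if $R_t\le g(t)$ for $1\le t\le T$, then
$$1\wedge\mathrm{err}\le C\big(\beta_T\log(eT)\big)^{1/\kappa}\omega_\kappa(T,g).$$

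(b) Consider systems (1) with deterministic $b_t$ and $\|\theta_*\|_F\le1$. For every input policy satisfying Assumption 3, error $c\,(1\wedge\omega_\kappa(T,g))$ is unavoidable under the envelope $g(t)+C\sqrt{\log(t+1)}$.

(c) If $g(t)=Gt^a$ with $a>0$, then changing $G$ by a constant factor changes $1\wedge\omega_\kappa(T,g)$ by at most a constant factor.

Thus, under polynomial envelopes $Gt^a$ with $a>0$ and $G$ large, LSE is minimax up to a factor $\log T$ for Gaussian noise. SME is minimax up to $\log^2T$ for uniform noise. Part (b) covers adaptive policies, so active exploration with bounded inputs does not improve this worst case.

The next theorem shows that the explicit exponents are attained. Let $\Psi_\kappa(t)=t\,g(t)^\kappa$, and let $\Psi_\kappa^{\circ k}$ be its $k$-fold iterate.

**Theorem 5 (The exponents are optimal).** Let the features be all monomials in $x\in\mathbb R^n$ of degree at most $k$.

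(a) Suppose $n\ge k\ge1$, $\tau\ge1$ and $T\le\Psi_\kappa^{\circ k}(\tau)$. For the family in Theorem 4(b), error $c\tau^{-1/\kappa}$ is unavoidable under $kg(t)+C\sqrt{\log(t+1)}$.

(b) Let $k\ge2$ and $a>1/2$. There are $n$, $G$ and $c$, depending only on $k$ and $a$, such that for every $T\ge2$, error
$$c\,T^{-1/(\kappa(1+\kappa a)^k)}$$
is unavoidable under $Gt^a$. This holds already for systems with $b_t=0$, no inputs, and entries of $\theta_*$ in $[-3,3]$.

Theorems 4 and 5 are proved in Appendix D.

For $g(t)=t^a$, we have $\Psi_\kappa^{\circ k}(\tau)=\tau^{(1+\kappa a)^k}$. Part (a) therefore matches Corollary 1 and Theorem 3 for every $a>0$. For example, quadratic systems with linearly growing states need about $\epsilon^{-18}$ samples in the worst case under Gaussian noise.

For growth $Ge^{t^b}$ with $0<b<1$ and $G$ large, the worst-case sample complexity is a tower of $k$ exponentials with a power of $1/\epsilon$ on top. The lower bound follows from $\Psi_2(t)\ge e^{2t^b}$. For the upper bound, fix $\delta$, take $\epsilon$ small, and use Theorem 2 with $\tau_0=\lceil(C/\epsilon)^{2/(1-b)}\rceil$ and $\tau_{j+1}=\lceil e^{\tau_j}\rceil$.

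### 3.5 Exponential and Faster Growth

**Theorem 6 (The growth threshold).**

(a) Let $\rho>1$ and $h=\rho-1/\rho$. Consider
$$x_{t+1}=x_{t-1}+Ax_t+w_t,\qquad x_{-1}=x_0=0,$$
in $\mathbb R^3$ with standard Gaussian noise, where $A=A^\top$ and $A^2=h^2I$. Then $R_t=O(\rho^t)$ almost surely, and no estimator converges in probability to $A$ for every such $A$.

(b) In any model (1), suppose $w_t$ is a nondegenerate Gaussian and $\eta_t$ is absolutely continuous. For Lebesgue-almost every $\theta_*$, we have $\hat\theta_T\to\theta_*$ almost surely on $\{\log R_t=O(t)\}$.

(c) For $x_{t+1}=|x_t|^2x_t+Ax_t+w_t$ in $\mathbb R^2$ with standard Gaussian noise, no estimator converges in probability to $A$ for almost every $A$.

The proof is in Appendix E. Part (a) shows that $o(t)$ in Corollary 1(a) cannot be replaced by $\gamma t$ for any $\gamma>0$, whatever the estimator.

## 4 Concluding Remarks

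**Conclusion.** For polynomial features with analytic periodic coefficients, non-active exploration needs only subexponential growth of the state. The cost of growth is governed by iterating $t\mapsto tg(t)^\kappa$ once for each unit of spread.

**Limitations.** The constants come from compactness, and their dependence on dimension is not explicit. The hard instances in Theorems 4 and 5 depend on $T$, so a fixed system may be learned faster. The example in Theorem 6(a) uses a known term with memory. States are observed exactly.

**Future Work.** It remains to determine the optimal exponent for autonomous polynomial systems when $a\le1/2$ or the dimension is small. Another question is whether known Gaussian noise permits consistency for every parameter at exponential growth when $b_t=0$.

# Appendix

**Roadmap.** Appendix A proves Theorem 1 and Lemma 1. Appendices B and C prove the bounds for LSE and SME. Appendix D proves Theorems 4 and 5, and Appendix E proves Theorem 6.

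## A Proofs of Theorem 1 and Lemma 1

Let $D$ be the largest degree of the $P_{il}$. The $\chi_l$ are bounded when the input is bounded. Together with Taylor's formula, this gives, for $s\le t$,
$$N_{x+w}(v)\le e^{\|w\|_*}N_x(v),\qquad |v^\top\phi_s|\le CN_{x_s}(v)\le CR_t^D|v|. \tag{3}$$
In particular, $v^\top\phi_s$ and $N_{x_s}(v)$ are $CR_t^D$-Lipschitz in $v$. We also use $\nu_R(v)\le N_0(v)\le C|v|$.

### A.1 Proof of Theorem 1(a)

**Step 1: Nonvanishing.** Let $P=(P_l)$ be a tuple of polynomials of degree at most $D$, normalized by $\max_{l,\alpha}|\partial^\alpha P_l(0)|=1$. For $m\in\mathbb R^n$, define
$$F_{m,P}(w,u)=\sum_lP_l(w)\chi_l(m+w,u).$$

Suppose $F_{m,P}\equiv0$. Periodicity gives $\sum_lP_l(w+\lambda)\chi_l(m+w,u)=0$ for every lattice vector $\lambda$. A polynomial that vanishes on a full-rank lattice is zero. Hence $\sum_lP_l(y)\chi_l(m+w,u)=0$ for all $y,w,u$. Independence of the $\chi_l$ forces $P=0$, a contradiction.

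Thus $F_{m,P}$ is a nonzero real-analytic function, and its zero set is Lebesgue-null.

**Step 2: Uniformity.** Let $\mu_\eta$ be the absolutely continuous part of the law of $\eta_t$. Let $\mu_w$ be the absolutely continuous part of the law of $w_t$, restricted to $\{\|w\|_*\le K\}$. Choose $K$ so that the product $q$ of their masses is positive. Define
$$\varrho(s)=\sup_{m,P}\int\sup_{|\pi|\le u_{\max}}\mu_\eta\{\eta:|F_{m,P}(w,\pi+\eta)|\le s\}\ \mu_w(dw).$$
We claim that $\varrho(s)\to0$ as $s\downarrow0$.

Otherwise, the integrals stay bounded away from zero along some $s_j\to0$ and $(m_j,P_j)$. After reducing $m_j$ modulo the lattice and passing to a subsequence, we have $(m_j,P_j)\to(m,P)$.

For almost every $w$, the function $F_{m,P}(w,\cdot)$ is not identically zero. For such $w$ and any convergent sequence $\pi_j\to\pi$,
$$F_{m_j,P_j}(w,\pi_j+\eta)\to F_{m,P}(w,\pi+\eta)\ne0$$
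for almost every $\eta$. By compactness of $\{|\pi|\le u_{\max}\}$ and dominated convergence, the inner supremum tends to zero. Dominated convergence in $w$ now gives a contradiction.

**Step 3: Conclusion.** Let $v\ne0$, and write $x_t=m+w_{t-1}$, where $m$ is $\mathcal F_{t-1}$-measurable. With $P_l=P_l^v(m+\cdot)/N_m(v)$, we have
$$v^\top\phi_t=N_m(v)F_{m,P}(w_{t-1},\pi_t+\eta_t).$$
Given $\mathcal F_{t-1}$ and $w_{t-1}$, the value $\pi_t$ is fixed and $\eta_t$ is independent. Therefore, with conditional probability at least $q-\varrho(s)$, both $\|w_{t-1}\|_*\le K$ and $|v^\top\phi_t|\ge sN_m(v)$ hold. By (3), these imply $|v^\top\phi_t|\ge se^{-K}N_{x_t}(v)$.

Choose $s$ small. If both noises are absolutely continuous, then $q\to1$ as $K\to\infty$, which gives the last assertion. ∎

### A.2 Proof of Theorem 1(b)

Let $C_0$ be a large constant. If $t<C_0\beta_t$, the claim follows from $\nu_{R_t}(v)\le C$.

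For fixed $v$, part (a) and the Chernoff bound show that, except with probability $e^{-p_\phi t/8}$, at least $p_\phi t/2$ indices $1\le s\le t$ satisfy
$$|v^\top\phi_s|\ge s_\phi N_{x_s}(v).$$
Apply this to an $e^{-\gamma t}$-net of the unit ball, where $\gamma=p_\phi/(16d)$. The failure probability is at most $3^de^{-p_\phi t/16}$. Its sum over $t\ge C_0\log(2/\delta)$ is at most $\delta$.

If $t\ge C_0\beta_t$, then $t\ge C_0\log(2/\delta)$ and $R_t\le e^{t/C_0}$. By (3), replacing $v$ with its net point changes the two sides of the last inequality by at most $1/t$ in total. Hence, for all $|v|\le1$,
$$v^\top G_tv\ge\frac{p_\phi t}{2}\Big(s_\phi\nu_{R_t}(v)-\frac1t\Big)_+^2\ge c\,t\,\nu_{R_t}(v)^2-1 .\qquad∎$$

### A.3 Proof of Lemma 1

(a) For $0\le j\le k$, put
$$\gamma_j=\max_l\max_{|\alpha|=d_l+j}|\partial^\alpha P_l^v(0)|,$$
so that $\max_j\gamma_j=N_0(v)\ge c|v|$. Expand $\partial^\alpha P_l^v(x)$ at the origin, where $x$ attains $\nu_R(v)$. The terms of order $i$ sum in absolute value to at most $\gamma_{j+i}R^i/i!$. Thus
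$$\gamma_j\le\nu_R(v)+\sum_{i>j}\gamma_iR^{i-j}. \tag{4}$$

Take a chain attaining $\epsilon=\mathcal E_T(e)$. Set $r_j=R_{\tau_j}$ and $\epsilon_j=\epsilon/(r_0\cdots r_{j-1})$. Then $\nu_{r_j}(v)\le\epsilon_j$. Since the $r_j$ are nondecreasing, $\epsilon_ir_j^{i-j}\le\epsilon_j$ for $i>j$. Downward induction in (4) gives
$$\gamma_j\le\epsilon_j\Big(1+\sum_{i>j}2^{k-i}\Big)=2^{k-j}\epsilon_j .$$
Hence $|v|\le C\epsilon$.

(b) Given $\epsilon>0$, choose $\tau_0,\tau_1,\dots,\tau_k$ successively, each large enough that $e_{\tau_j}\prod_{i<j}R_{\tau_i}\le\epsilon$.

(c) Let $\lambda=T^{(1+\kappa a)^{-k}}$ and $\tau_j=\lceil\lambda^{(1+\kappa a)^j}\rceil$. Summing a geometric series in the exponent gives
$$\prod_{i<j}R_{\tau_i}\le C\lambda^{((1+\kappa a)^j-1)/\kappa}.$$
Every term in the maximum is therefore at most $C(B/\lambda)^{1/\kappa}$. ∎

## B Proof of Theorem 2

We use the self-normalized inequality [18, Theorem 1]. Suppose $\xi_s$ is $\mathcal F_{s+1}$-measurable and conditionally $\sigma$-sub-Gaussian given $\mathcal F_s$. Then, with probability at least $1-\delta'$, for all $t$,
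$$\Big|V_t^{-1/2}\sum_{s\le t}\xi_s\phi_s\Big|^2\le\sigma^2\big(\log\det V_t+2\log(1/\delta')\big).$$

Apply this to each coordinate of $w_s$, and put $S_t=\sum_{s\le t}w_s\phi_s^\top$. By (3), $\log\det V_t\le C\log(tR_t)$. Thus, with probability at least $1-\delta$, Theorem 1(b) holds with a larger constant, and
$$\|S_tV_t^{-1/2}\|_F^2\le C\beta_t\quad\text{for all }t\ge1. \tag{5}$$
We work on this event.

**Multi-horizon LSE.** Since $(\tilde\theta_t-\theta_*)V_t=S_t-\theta_*$, the objective in (2) is at most $C\log(2/\delta)$ at $\theta_*$. The same bound holds at the minimizer. The triangle inequality gives
$$\|(\check\theta_T-\theta_*)V_t^{1/2}\|_F^2\le C\beta_t\qquad(1\le t\le T).$$
Let $v$ be the longest row of $\check\theta_T-\theta_*$, scaled down to length one if it is longer. Then $v^\top G_tv\le C\beta_t$, so Theorem 1(b) gives $t\nu_{R_t}(v)^2\le C\beta_t$. Lemma 1(a) proves the first bound.

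**Ordinary LSE.** We show that some $|v|\le1$ satisfies
$$1\wedge\|\hat\theta_T-\theta_*\|_F\le\sqrt n\,|v|,\qquad t\,\nu_{R_t}(v)^2\le C\beta_T\quad(1\le t\le T). \tag{6}$$
By Theorem 1(b), the second condition follows from $v^\top G_Tv\le C\beta_T$.

If $\lambda_{\min}(G_T)<1$, take a corresponding unit eigenvector. Otherwise $V_T\preceq2G_T$, and (5) gives
$$\|(\hat\theta_T-\theta_*)G_T^{1/2}\|_F^2=\|S_TG_T^{-1/2}\|_F^2\le C\beta_T.$$
In this case take the longest row of the error, scaled as before. This proves (6), and Lemma 1(a) gives the second bound. ∎

## C Proof of Theorem 3

We prove that, with probability at least $1-\delta$, for all $t\ge1$, all rows $i$ and all $|v|\le1$,
$$|w_s^i-v^\top\phi_s|\le w_{\max}\ \text{ for }1\le s\le t\quad\Longrightarrow\quad t\,\nu_{R_t}(v)\le C\beta_t. \tag{7}$$
This is immediate for $t=1$.

Fix $t\ge2$ and $R\in\{4,8,16,\dots\}$, and put
$$h=C_1\log(2/\delta)\log(tR)/t$$
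with $C_1$ large. We will use the value of $R$ for which $R/2<R_t\le R$. If $h>1$, the conclusion of (7) is immediate, so assume $h\le1$.

Choose a net of the unit ball of radius $1/(CtR^D)$. It has at most $(tR)^C$ points. When $R_t\le R$, replacing $v$ by its net point changes $v^\top\phi_s$ and $N_{x_s}(v)$ by at most $1/t$.

For a net point $v'$, define
$$A_s=\big\{N_{x_s}(v')\ge h,\ \ |w_s^i-v'^\top\phi_s|\le w_{\max}+1/t\big\}.$$
Given $\mathcal F_{s-1}$, the event in Theorem 1(a) has probability at least $p_\phi$. On that event, either $N_{x_s}(v')<h$ or $|v'^\top\phi_s|\ge s_\phi h\ge2/t$. In the second case, Assumption 4 shows that the fresh disturbance $w_s$ violates $A_s$ with probability at least $c_ws_\phi h/4$. Hence
$$\mathbb P(A_s\mid\mathcal F_{s-1})\le1-ch .$$

Since $A_s\in\mathcal F_{s+1}$, conditioning along the even indices gives
$$\mathbb P\Big(\bigcap_{s=1}^tA_s\Big)\le e^{-ch\lfloor t/2\rfloor}.$$
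For large $C_1$, the union over net points and rows has probability at most $\delta(tR)^{-2}$. The sum over $t$ and $R$ is at most $\delta$.

Outside this union, any $v$ satisfying the premise of (7) has $\nu_{R_t}(v)<h+1/t$. Otherwise its net point would satisfy every $A_s$. This proves (7).

Each row of $\theta-\theta_*$, for $\theta\in\Theta_T$, satisfies the premise of (7) for all $t\le T$. By convexity, it still does after being scaled down to length at most one. Lemma 1 now gives all the assertions. ∎

## D Proofs of Theorems 4 and 5

### D.1 A two-point bound

Consider a base system and an alternative obtained by adding $\epsilon v^\top$ to the first row of $\theta_*$. Let $\mathbb P_0,\mathbb P_1$ be the laws of their data, and put
$$M=\sum_{t=0}^T\mathbb E_0|v^\top\phi_t|^\kappa .$$
For Gaussian noise, the chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\epsilon\sqrt M/2$. For uniform noise, coupling the transitions until they first differ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\epsilon M/2$.

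Suppose $\epsilon M^{1/\kappa}\le1/5$, and suppose the envelope holds with $\mathbb P_0$-probability at least $9/10$. Every estimate is at distance at least $\epsilon|v|/2$ from one of the two parameters. The two probabilities in Definition 2 therefore sum to at least $8/10$. Thus error $\epsilon|v|/2$ is unavoidable.

### D.2 Proof of Theorem 4

(a) By (6) or (7), it suffices to bound vectors $|v|\le1$ with $t\nu_{R_t}(v)^\kappa\le C\beta_T$ for all $t\le T$. Since $\nu_R$ is nonincreasing in $R$, such a vector satisfies
$$\sum_{t=1}^T\nu_{g(t)}(v)^\kappa\le C\beta_T\log(eT).$$
The bound follows by homogeneity.

(b) Choose $v$ with $|v|=1\wedge\omega_\kappa(T,g)$ and $\sum_{t=1}^T\nu_{g(t)}(v)^\kappa\le1$. Let $m_t$ attain $\nu_{g(t)}(v)$. As the base system, take $\theta_*=0$ and $b_{t-1}=m_t$.

Then $x_t=m_t+w_{t-1}$ for every policy. By (3),
$$\mathbb E_0|v^\top\phi_t|^\kappa\le C\nu_{g(t)}(v)^\kappa\qquad(t\ge1),$$
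so $M\le C$. With probability at least $9/10$, we have $\|w_{t-1}\|_*\le C\sqrt{\log(t+1)}$ for all $t\ge1$. Apply Appendix D.1 with a small constant $\epsilon$.

(c) Given $K\ge1$, choose an integer $L\ge K^{1/a}$. For $t\ge L$, we have $g(t)\ge Kg(\lfloor t/L\rfloor)$. Hence, for $|v|\le1$,
$$\sum_{t=1}^T\nu_{g(t)}(v)^\kappa\le CL+L\sum_{t=1}^T\nu_{Kg(t)}(v)^\kappa .$$
By homogeneity, $1\wedge\omega_\kappa(T,Kg)\le C_K\,(1\wedge\omega_\kappa(T,g))$. The reverse comparison follows from monotonicity. ∎

### D.3 Proof of Theorem 5(a)

Set $\tau_0=\tau$, $r_j=g(\tau_{j-1})$ and $\tau_j=\tau_{j-1}r_j^\kappa$. Let $v$ be the coefficient vector of
$$p(x)=\prod_{j=1}^k(1-x^j/r_j).$$
Its constant coefficient is one, so $|v|\ge1$. Also $N_0(v)=1$.

For $\tau_{j-1}<t\le\tau_j$, the point $m=(r_1,\dots,r_j,0,\dots,0)$ satisfies $\|m\|_*\le kg(t)$. A derivative of $p$ is nonzero at $m$ only if it differentiates each of the first $j$ factors. Therefore
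$$N_m(v)^\kappa=(r_1\cdots r_j)^{-\kappa}=\tau_0/\tau_j .$$
For $T\le\tau_k$, it follows that $\sum_{t=1}^T\nu_{kg(t)}(v)^\kappa\le(k+1)\tau$. Thus $\omega_\kappa(T,kg)\ge((k+1)\tau)^{-1/\kappa}$, and Theorem 4(b) applies. ∎

### D.4 Proof of Theorem 5(b)

We reproduce the stages of Appendix D.3 with an autonomous quadratic system.

**Step 1: One block.** Put $L=\lceil a\rceil$ and $\mu=a/L\in(1/2,1]$. Choose an integer $J$ with $2^J(\mu-1/2)\ge a$. For a time constant $\tau\ge1$, put $r=\tau^a$ and define
$$\begin{aligned}
z^1_{t+1}&=(1-1/\tau)z^1_t+\tau^{\mu-1}+w^1_t,\\
z^{j+1}_{t+1}&=z^j_tz^1_t+w^{j+1}_t &&(1\le j<L),\\
z^{j+1}_{t+1}&=2z^j_t-(z^j_t)^2/r+w^{j+1}_t &&(L\le j<L+J).
\end{aligned}$$
All coordinates start at zero, and all coefficients have magnitude at most $2$. The first coordinate is a slow clock. The next $L-1$ coordinates raise its level to $r$, and the last $J$ suppress its fluctuations.

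Define the relative deviations $\Delta^j_t=1-z^j_t/\tau^{\mu\min(j,L)}$, and put $E_t=e^{-t/\tau}+\tau^{1/2-\mu}\le2$. We have
$$z^1_t=\tau^\mu\big(1-(1-1/\tau)^t\big)+\xi_t,$$
where $\xi_t$ is sub-Gaussian with variance proxy at most $\min(t,\tau)$. Hence $\|\Delta^1_t\|_{L^q}\le C_qE_t$ for every finite $q$.

The other deviations satisfy
$$\begin{aligned}
\Delta^{j+1}_{t+1}&=\Delta^j_t+\Delta^1_t-\Delta^j_t\Delta^1_t-w^{j+1}_t/\tau^{\mu(j+1)} &&(j<L),\\
\Delta^{j+1}_{t+1}&=(\Delta^j_t)^2-w^{j+1}_t/r &&(j\ge L).
\end{aligned}$$
Use Hölder's inequality and $E_t\le eE_{t+1}$ in an induction on $j$. This first gives $\|\Delta^L_t\|_{L^q}\le C_qE_t$, and then
$$\|\Delta^{L+J}_t\|_{L^q}\le C_q\big(E_t^{2^J}+1/r\big)\le C_q\big(e^{-t/\tau}+1/r\big). \tag{8}$$

**Step 2: The base system.** Take $k$ independent blocks with time constants $\tau_0,\dots,\tau_{k-1}$, where
$$\tau_0=T^{(1+\kappa a)^{-k}},\qquad r_j=\tau_{j-1}^a,\qquad \tau_j=\tau_{j-1}r_j^\kappa .$$
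Then $\tau_k=T$, and the state dimension is $n=k(L+J)$.

With probability at least $9/10$, in every block and for all $t$, the disturbances are at most $C\sqrt{\log(t+2)}$ in magnitude and
$$|\xi_t|\le C\sqrt{\min(t,\tau)\log(t+2)}.$$
For every block, $\log(T+2)\le C\log(\tau+2)$. Since $1/2<\mu\le1$, it follows that $|z^1_t|\le C\min(t,\tau)^\mu$ for $t\le T$.

Induction through the block equations gives $|z^j_t|\le C\min(t,\tau)^{\mu\min(j,L)}$. In the last $J$ equations we use $|z^j_t|\le Cr$, so that each layer multiplies the bound by a constant. Hence $R_t\le Gt^a$ for $1\le t\le T$.

**Step 3: The alternative.** Let $p$ be the product of the $k$ final deviations $\Delta^{L+J}$, one from each block. This is a polynomial of degree $k$ in the state. Its constant coefficient is one, and all its coefficients have magnitude at most one. Independence and (8) give
$$\mathbb E_0|p(x_t)|^\kappa\le C\prod_{j=1}^k\big(e^{-t/\tau_{j-1}}+r_j^{-\kappa}\big).$$

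Expand the product and sum over $1\le t\le T$. The term with no exponential contributes $T(r_1\cdots r_k)^{-\kappa}=\tau_0$. A term whose first exponential has index $j$ contributes at most $\tau_{j-1}(r_1\cdots r_{j-1})^{-\kappa}=\tau_0$. Thus $M\le C\tau_0$.

Apply Appendix D.1 with the coefficient vector of $p$ and $\epsilon=c\tau_0^{-1/\kappa}\le1$. ∎

## E Proof of Theorem 6

### E.1 Part (a)

On the eigenspace of $A$ with eigenvalue $\pm h$, the characteristic roots are $\pm\rho$ and $\mp1/\rho$. Therefore, almost surely,
$$x_t=\rho^t\big(\xi_++(-1)^t\xi_-+o(1)\big), \tag{9}$$
where $\xi_\pm$ are nondegenerate Gaussian vectors in the two eigenspaces. This proves the growth claim.

Let $\mathbb P_\pm$ be the law of the trajectory when $A=\pm h(I-2\zeta\zeta^\top)$ and $\zeta$ is uniform on the unit sphere. Then $\operatorname{tr}A=\pm h$.

Since $A=A^\top$ and $A^2=h^2I$, the part of the log-likelihood that depends on $A$ telescopes:
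$$\sum_{t=0}^{T-1}x_t^\top A(x_{t+1}-x_{t-1})=x_{T-1}^\top Ax_T=\operatorname{tr}(AS),$$
where $S=\tfrac12(x_Tx_{T-1}^\top+x_{T-1}x_T^\top)$. The eigenvalues of $S$ are $\lambda_+,0,-\lambda_-$ with $\lambda_\pm\ge0$.

Put $\Lambda=\lambda_++\lambda_-$, and express $\zeta$ in the eigenbasis of $S$. In the two cases, $\operatorname{tr}(AS)$ equals
$$h\Lambda-2h(\Lambda\zeta_+^2+\lambda_-\zeta_0^2)\qquad\text{and}\qquad h\Lambda-2h(\Lambda\zeta_-^2+\lambda_+\zeta_0^2).$$
The likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ at time $T$ is therefore
$$L_T=\frac{H(\Lambda,\lambda_-)}{H(\Lambda,\lambda_+)},\qquad H(s,s')=\mathbb E\,e^{-2h(s\zeta_1^2+s'\zeta_2^2)} .$$

We have $H(s,s')\asymp((1+s)(1+s'))^{-1/2}$, with constants depending on $h$. Indeed, on $\{\zeta_3^2\ge1/3\}$ the density of $(\zeta_1,\zeta_2)$ is bounded above and below, which gives this order. The region $\{\zeta_1^2\ge1/3\}$ contributes at most $Ce^{-2hs/3}(1+s')^{-1/2}$, because $\zeta_2$ is uniform on $[-1,1]$. The region $\{\zeta_2^2\ge1/3\}$ is symmetric. Thus
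$$L_T\le C\sqrt{(1+\lambda_+)/(1+\lambda_-)} .$$

By (9), $\rho^{1-2T}S\to\xi_+\xi_+^\top-\xi_-\xi_-^\top$. Under $\mathbb P_+$, the vectors $\xi_\pm$ are almost surely nonzero and orthogonal. Hence $L_T$ is almost surely bounded.

A consistent estimator $\hat A_T$ would give events $E_T=\{\operatorname{tr}\hat A_T>0\}$ with $\mathbb P_+(E_T)\to1$ and $\mathbb P_-(E_T)\to0$. For large $K$, this contradicts
$$\mathbb P_+(E_T)\le K\,\mathbb P_-(E_T)+\mathbb P_+(L_T>K).\qquad∎$$

### E.2 Part (b)

**Step 1: Every direction is excited.** Fix $\theta_*$ and an integer $\Lambda\ge1$. Choose a net of the unit sphere of radius $e^{-(D\Lambda+1)t}$, with at most $e^{C_\Lambda t}$ points.

For one net point, the probability that the event of Theorem 1(a) fails for at least half the indices $1\le s\le t$ is at most $2^t(1-p_\phi)^{t/2}$. Choose $p_\phi$ so close to one that this is at most $e^{-(C_\Lambda+1)t}$.

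Apply the Borel–Cantelli lemma and (3). Almost surely on $\{R_t\le e^{\Lambda t}\text{ for all }t\ge1\}$, for all large $t$ and all unit $v$,
$$v^\top G_tv\ge\frac t2\Big(s_\phi\inf_xN_x(v)-Ce^{-t}\Big)_+^2 .$$
The infimum is positive, because a nonzero polynomial has a derivative that is a nonzero constant. Thus $v^\top G_tv\to\infty$ for every unit $v$.

For each $K$, the sets $\{|v|=1:v^\top G_tv\le K\}$ are nested and compact with empty intersection. Hence $\lambda_{\min}(G_t)\to\infty$. Taking the union over $\Lambda$ proves this almost surely on $\{\log R_t=O(t)\}$.

**Step 2: A Gaussian prior.** This step follows [16]. Let $\Sigma$ be the noise covariance, and give the columns of $\theta_*$ independent $N(0,\Sigma)$ priors. The posterior is Gaussian with mean $\tilde\theta_t$ and covariance $V_t^{-1}\otimes\Sigma$. Martingale convergence gives
$$\tilde\theta_t\to\bar\theta:=\mathbb E[\theta_*\mid\mathcal F_\infty],\qquad \mathbb E\big[\|\theta_*-\bar\theta\|_F^2\mid\mathcal F_\infty\big]=\operatorname{tr}\Sigma\cdot\lim_t\operatorname{tr}V_t^{-1}. \tag{10}$$
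On $\{\lambda_{\min}(G_t)\to\infty\}$, we therefore have $\bar\theta=\theta_*$ almost surely, and $\hat\theta_t=\tilde\theta_t(I+G_t^{-1})\to\theta_*$. The prior is equivalent to Lebesgue measure, so Fubini's theorem completes the proof. ∎

### E.3 Part (c)

Fix $A$, and choose $L$ with $L^2\ge\max\{4,2(\|A\|_F+1)\}$. With positive probability, $|w_0|\ge L$ and $|w_t|\le2^{t-1}L$ for all $t\ge1$. On this event, induction gives, for $t\ge1$,
$$|w_t|\le|x_t|,\qquad |x_{t+1}|\ge|x_t|^3/2\ge2|x_t|,\qquad \Big|\frac{x_{t+1}}{|x_{t+1}|}-\frac{x_t}{|x_t|}\Big|\le\frac{C}{|x_t|^2}.$$
The direction of $x_t$ therefore converges. A unit vector $v$ orthogonal to its limit satisfies $|v^\top x_t|\le C/|x_t|$, so $\sup_tv^\top G_tv<\infty$.

Under the Gaussian prior, the conditional variance in (10) is thus positive with positive probability. An estimator that converged in probability for almost every $A$ would make $A$ almost surely a function of the infinite trajectory. That conditional variance would then be zero, a contradiction. ∎
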